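# On the number of summands needed by stochastic approximation methods for structured bi-level optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many terms of a finite-sum inner objective must be read to estimate the gradient of a bi-level problem. The outer summands are assumed Lipschitz and smooth, and the inner summands smooth and strongly convex with bounded gradient variance. The implicit function is assumed to have a Lipschitz Jacobian, but no Lipschitz condition is placed on the inner Hessians. Consider $n$ outer variables, $J$ inner summands, an accuracy $\varepsilon$, and a budget of $Q\ge (n/\varepsilon)^8$ derivative evaluations or exact subproblem solves. For large $n$ and small $\varepsilon$, with unrestricted inner dimension, the worst-case number of summands is, up to constant factors,

$$\min\Big\{J,\ \frac1{\varepsilon^4}+\frac{\sqrt n}{\varepsilon^3}+\frac{n}{\varepsilon^4\log Q}\Big\}.$$

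At fixed accuracy and for long sums, this is $\sqrt n$ with unlimited computation and $n/\log n$ with polynomially many evaluations. The same order holds for finding an $\varepsilon$-stationary point of a gradient-dominated objective. For general nonconvex objectives we determine that cost up to a factor $\varepsilon^{-2}$.

## 1 Introduction

This article is concerned with the bi-level problem

$$\min_{x\in\mathbb R^n}\ \Phi(x):=F(y(x))\qquad \text{s.t.}\qquad y(x)=\operatorname*{argmin}_{y\in\mathbb R^m}G(x,y),\tag{1}$$

where $F=\frac1N\sum_{i=1}^NF_i$ and $G=\frac1J\sum_{j=1}^JG_j$. In hyperparameter tuning, each $G_j$ represents a training example and each $F_i$ a validation example.

Couellan and Wang [3] study a stochastic method for (1) that draws one summand at each level, solves the sampled inner problem exactly, and forms a direction $\tilde g$. Their convergence analysis supposes, for some $\mu,D>0$, that

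$$E[\tilde g]^\top\nabla\Phi(x)\ge\mu\|\nabla\Phi(x)\|^2,\qquad E\|\tilde g-\nabla\Phi(x)\|^2\le D\|\nabla\Phi(x)\|^2.\tag{2}$$

They point out that unbiased directions are hard to construct and that the first condition is hard to check. This leaves a basic question: how much of the inner sum must be read before such a direction can be produced at all?

Later work mostly assumes that the second derivatives of $G$ are Lipschitz continuous. The complexity is then independent of the dimension. Ghadimi and Wang [8] proved bounds of this kind, Dagréou et al. [5] obtained a square-root dependence on $N+J$, and Pan and Yang [12] recently found the optimal rates for stochastic first-order oracles.

The setting of [3] is different, because it asks for regularity of the implicit function in place of regularity of the Hessian. Without Lipschitz Hessians one can use zeroth-order smoothing [4, 11], whose cost is polynomial in $n$. One can also use uniform convergence of sample averages [16], which gives sample sizes at least linear in $n$. We know of no earlier bound that is sublinear in $n$ in this setting, nor of a lower bound growing with $n$ for methods that may examine each sampled summand completely.

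We fix $L\ge4$ and work under the following conditions. Matrix norms are operator norms.

**Assumptions:**

- **A1** Every $F_i$ is $L$-Lipschitz and has an $L$-Lipschitz gradient.
- **A2** Every $G_j$ is $C^2$ with an $L$-Lipschitz gradient, and $G_j(x,\cdot)$ is $1/L$-strongly convex. For all $x$, $\frac1J\sum_j\|\nabla_yG_j(x,y(x))\|^2\le L^2$.
- **A3** $\Phi(0)-\inf\Phi\le L$.
- **A4** The Jacobian $Dy$ is $L$-Lipschitz.

These are modelled on the assumptions of [3]. Strong convexity of the summands replaces strict convexity and good conditioning of $G$. The variance bound replaces global Lipschitz continuity of $G(x,\cdot)$, which no strongly convex function has. One of our upper bounds also uses gradient dominance:

- **A5** $\|\nabla\Phi(x)\|^2\ge L^{-1}\min\{\Phi(x)-\inf\Phi,\,1\}$ for all $x$.

We count data and computation separately, as Foster et al. [7] do for convex optimization. An *evaluation* returns either all derivatives of one $G_j$ at a chosen point, including its value, or the exact minimizer in $y$ of a chosen convex combination of the $G_j(x,\cdot)$. An *$(M,Q)$-method* is an adaptive randomized algorithm that makes at most $Q$ evaluations, involving at most $M$ distinct inner summands in total. When $Q=\infty$, the method receives each of its $M$ chosen summands as a whole function. Access to the outer objective is free. Put

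$$B(n,\varepsilon,Q)=\frac1{\varepsilon^4}+\frac{\sqrt n}{\varepsilon^3}+\frac{n}{\varepsilon^4\log Q},\tag{3}$$

where the last term is zero if $Q=\infty$.

For $J\ge4$, large $n$, small $\varepsilon$, unrestricted $m$ and $Q\ge(n/\varepsilon)^8$, we prove the following orders for the smallest sufficient $M$. The first, third and fourth tasks must be solved with probability at least $1/2$.

| Task | Assumptions | Order of $M$ |
|---|---|---|
| Estimate $\nabla\Phi(x)$ within $\varepsilon$ | A1–A4 | $\min\{J,B\}$ |
| Satisfy (2) with $\mu=\frac12$, $D=\frac14$ when $\Vert\nabla\Phi(x)\Vert\ge\varepsilon$ | A1–A4 | $\min\{J,B\}$ |
| Find $x$ with $\Vert\nabla\Phi(x)\Vert\le\varepsilon$ | A1–A5 | $\min\{J,B\}$ |
| Find $x$ with $\Vert\nabla\Phi(x)\Vert\le\varepsilon$ | A1–A4 | between $\min\{J,B\}$ and $\min\{J,\varepsilon^{-2}B\}$ |

The upper bound rests on the fact that one subsample is accurate at up to $e^{\sqrt n/\varepsilon}$ random points near $x$ simultaneously, even though it need not be accurate on a whole ball. A linear fit to these values in the maximum norm then recovers the gradient, by Gluskin's estimate for random polytopes [9].

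The lower bound combines three known devices: exponentially many spherical caps, as in Feldman [6]; a linear function hidden in a thin slab, as in optimization with erroneous values [14, 17]; and Shamir's secret sharing [15]. We assemble them in a smooth, strongly convex inner problem whose implicit function remains smooth.

Section 2 collects the probabilistic tools. Section 3 presents the method and proves the upper bounds, and Section 4 proves the lower bounds. Section 5 discusses regularized empirical risk minimization, and Section 6 concludes.

## 2 Preliminaries

Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $L$ and may change from line to line. For a real random variable $X$ we write $\|X\|_p=(E|X|^p)^{1/p}$.

### 2.1 Bi-level differentiation

By A2 and the implicit function theorem, $y$ is $C^1$ and $Dy=-[\nabla^2_{yy}G]^{-1}\nabla^2_{yx}G$. Hence $\|Dy\|\le L^2$. Since $\nabla\Phi=Dy^\top\nabla F$, we have $\|\nabla\Phi\|\le L^3$, and $\nabla\Phi$ is Lipschitz with constant $H=L^5+L^2$.

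### 2.2 Known results

The constants in this subsection are absolute.

**(K1) Gaussian moments [13].** If $Z$ is a standard Gaussian vector, $\varphi$ is locally Lipschitz with $\varphi(Z)$ integrable, and $p\ge2$, then
$$\|\varphi(Z)-E\varphi(Z)\|_p\le C\sqrt p\,\big\|\,\|\nabla\varphi(Z)\|\,\big\|_p.$$

**(K2) Nets for half-spaces [10].** Draw $q\ge C\alpha^{-1}(n\log(2/\alpha)+\log(1/\delta))$ independent points from a distribution on $\mathbb R^n$. With probability at least $1-\delta$, they meet every half-space of probability at least $\alpha$.

**(K3) Restricted isometries [1].** If $n\ge Cs_0\log R$ and $R\ge2$, there is a set $U$ of $R$ unit vectors in $\mathbb R^n$ such that $\|\sum_{u\in I}uu^\top\|\le9/8$ for every $I\subset U$ with $|I|\le s_0$.

**(K4) Fano's inequality for lists.** Let $u^*$ be uniform on $U$. Suppose that, for every value of $u^*$, the law of an observation has relative entropy at most $I_0$ with respect to one fixed law. Then a list of at most $\lambda<|U|$ elements, computed from the observation, contains $u^*$ with probability at most $(I_0+\log2)/\log(|U|/\lambda)$.

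**(K5) Spherical caps.** If $u$ is uniform on the unit sphere of $\mathbb R^n$ and $\|d\|\le1$, then $\Pr(|\langle u,d\rangle|\ge\tau)\le2e^{-n\tau^2/2}$.

### 2.3 Accuracy of a subsample at Gaussian points

Let $Z_1,\dots,Z_q$ be independent standard Gaussian vectors in $\mathbb R^n$, with $q\ge\max\{n^2,3\}$, and put $\ell=\log q$.

**Lemma 2.1** *Let $h_1,\dots,h_M$ be i.i.d. draws from a finite family of $1$-Lipschitz $C^1$ maps $\mathbb R^n\to\mathbb R^d$, independent of the $Z_k$. Suppose that $Eh_1\equiv0$ and $E\|h_1(0)\|^2\le1$, and let $\bar h=\frac1M\sum_jh_j$. Then, for every $s>0$,*
$$\Big\|\max_{k\le q,\ \pm}\|\bar h(\pm sZ_k)\|\Big\|_2\le C\,\frac{1+s\sqrt n+s\ell}{\sqrt M},$$
*where $C$ is absolute.*

**Proof** Put $\varphi(z)=\|\bar h(sz)\|$, and let $\bar\varphi$ be its Gaussian mean given the $h_j$. Since the $h_j$ are independent and centered,
$$\|\bar\varphi\|_2\le\|\varphi(Z_1)\|_2\le\frac{1+s\sqrt n}{\sqrt M}.\tag{4}$$

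Choose an even integer $p\in[\ell,\ell+2]$. For fixed $z$, the matrices $X_j=Dh_j(sz)$ are independent and centered. They have norm at most $1$ and rank at most $n$, so their Schatten norms satisfy $\|X_j\|_{S_p}\le n^{1/p}$.

Let $\omega_j$ be independent random signs. Following [18], expand the trace that defines the $p$-th power of the Schatten norm, and apply Hölder's inequality to each term. Every product of signs has nonnegative expectation, so
$$E_\omega\Big\|\sum_j\omega_jX_j\Big\|_{S_p}^p\le E_\omega\Big(\sum_j\omega_j\|X_j\|_{S_p}\Big)^p\le n(pM)^{p/2}.$$
The last step is Khintchine's inequality. Symmetrization now gives
$$\big\|\,\|D\bar h(sz)\|\,\big\|_p\le2n^{1/p}\sqrt{p/M}.$$

We have $\|\nabla\varphi(z)\|\le s\|D\bar h(sz)\|$ almost everywhere. Apply (K1) given the $h_j$, and then average over the $h_j$:
$$\|\varphi(Z_1)-\bar\varphi\|_p\le Cs\,p\,n^{1/p}/\sqrt M.$$
Taking the maximum over the $2q$ points costs a factor $(2q)^{1/p}$, and $(2qn)^{1/p}\le C$. Adding (4) proves the lemma. ∎

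The next lemma is a form of Gluskin's estimate [9].

**Lemma 2.2** *If $q$ exceeds an absolute constant, then with probability at least $1-q^{-2}$,*
$$\max_k\langle w,Z_k\rangle\ge\tfrac12\sqrt\ell\,\|w\|\qquad\text{for all }w\in\mathbb R^n.$$

**Proof** For a unit vector $w$ and large $q$, the half-space $\{z:\langle w,z\rangle\ge\sqrt\ell/2\}$ has Gaussian measure at least $\alpha=q^{-1/4}$. Since $n\le\sqrt q$, (K2) with $\delta=q^{-2}$ requires at most $Cq^{3/4}\log q\le q$ points. ∎

## 3 Convergence of a sample-and-solve method with inner and outer approximation

As in [3], the method samples both levels and solves the sampled inner problem exactly. It does so at many points, and replaces implicit differentiation by a linear fit. The constants $c_0$ and $C_0$ are chosen in the proof below.

---

**Algorithm 1** Direction at $x$ with accuracy $\varepsilon$ and budget $Q$

1. Set $q=\min\{\lfloor Q/2\rfloor,\lceil e^{4\sqrt n/\varepsilon}\rceil\}$, $\ell=\log q$, $s=c_0\varepsilon/\sqrt{n+\ell}$ and $M=\lceil C_0B(n,\varepsilon,Q)\rceil$.
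2. Draw $M$ independent uniform pairs $(i,j)$. Let $F_S$ and $G_S$ be the averages of the sampled summands.
3. Define $y_S(x')=\operatorname{argmin}_yG_S(x',y)$ and $\Phi_S=F_S\circ y_S$.
4. Draw independent standard Gaussian vectors $Z_1,\dots,Z_q$ and compute
$$d_k=\frac{\Phi_S(x+sZ_k)-\Phi_S(x-sZ_k)}{2s}.$$
5. Return the minimizer $\tilde g$ of $\max_k|d_k-\langle g,Z_k\rangle|$ over $\|g\|\le L^3$ that has least norm.

---

The algorithm makes $2q\le Q$ evaluations and reads at most $\min\{J,M\}$ distinct inner summands.

**Theorem 3.1** *There are constants $c_0,C_0,\varepsilon_*>0$, depending only on $L$, with the following property. Suppose that:*

1. *Assumptions A1–A4 hold,*
2. *$0<\varepsilon\le\varepsilon_*$ and $(n/\varepsilon)^3\le Q\le\infty$.*

*Then, at every $x$, Algorithm 1 satisfies*
$$E\|\tilde g-\nabla\Phi(x)\|^2\le\varepsilon^2/4.$$
*In particular, (2) holds with $\mu=1/2$ and $D=1/4$ whenever $\|\nabla\Phi(x)\|\ge\varepsilon$.*

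**Proof** For small $\varepsilon_*$ we have $q\ge(n/\varepsilon)^2$, so both lemmas apply. We bound the residual
$$\mathcal R=\max_k|d_k-\langle\nabla\Phi(x),Z_k\rangle|$$
by treating curvature and sampling separately.

The curvature error is
$$\rho(z)=\frac{\Phi(x+sz)-\Phi(x-sz)}{2s}-\langle\nabla\Phi(x),z\rangle.$$
This function is odd, so its Gaussian mean is zero. It also satisfies $\|\nabla\rho(z)\|\le Hs\|z\|$. By (K1) with $p=\ell$ and the bound $\big\|\,\|Z_1\|\,\big\|_p\le C\sqrt{n+p}$,
$$\big\|\max_k|\rho(Z_k)|\big\|_2\le Cs\sqrt{\ell(n+\ell)}.\tag{5}$$

For the sampling error, associate with each pair $(i,j)$ the map
$$h(z)=C^{-1}\Big(\nabla_yG_j\big(x+z,y(x+z)\big),\ \ (F_i-F)(y(x+z))-(F_i-F)(y(x))\Big).$$
These maps are centered because $\nabla_yG(x',y(x'))=0$. By A1, A2 and Section 2.1, they satisfy the other hypotheses of Lemma 2.1 for a suitable $C$.

Strong convexity gives
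$$\|y_S(x')-y(x')\|\le L\|\nabla_yG_S(x',y(x'))\|.$$
Hence, with $c_S=(F_S-F)(y(x))$,
$$|\Phi_S(x+z)-\Phi(x+z)-c_S|\le C\|\bar h(z)\|.$$
The constant $c_S$ cancels in $d_k$. Lemma 2.1, (5) and $s\sqrt n\le1$ therefore yield
$$\|\mathcal R\|_2\le C\Big(s\sqrt{\ell(n+\ell)}+\frac1{s\sqrt M}+\frac{\ell}{\sqrt M}\Big).\tag{6}$$

The vector $\nabla\Phi(x)$ is feasible in Step 5, so
$$\max_k|\langle\tilde g-\nabla\Phi(x),Z_k\rangle|\le2\mathcal R.$$
On the event of Lemma 2.2 this gives $\|\tilde g-\nabla\Phi(x)\|\le4\mathcal R/\sqrt\ell$. The complementary event has probability at most $\varepsilon^4$, and on it the error is at most $2L^3$. Substituting the value of $s$, we obtain
$$\big(E\|\tilde g-\nabla\Phi(x)\|^2\big)^{1/2}\le C\Big(c_0\varepsilon+\frac1{c_0\varepsilon}\sqrt{\frac{1+n/\ell}{M}}+\sqrt{\frac\ell M}+\varepsilon^2\Big).\tag{7}$$

The choice of $q$ gives $\ell\le5\sqrt n/\varepsilon$ and $1/\ell\le2/\log Q+\varepsilon/\sqrt n$. Consequently
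$$\varepsilon^{-4}(1+n/\ell)+\varepsilon^{-2}\ell\le6B(n,\varepsilon,Q).$$
Choose $c_0$ small, then $C_0$ large and $\varepsilon_*$ small. The right side of (7) is then at most $\varepsilon/2$. The last assertion follows because $\|E\tilde g-\nabla\Phi(x)\|\le\varepsilon/2$. ∎

We now iterate
$$x_0=0,\qquad x_{k+1}=x_k-H^{-1}\tilde g_k,\tag{8}$$
where $\tilde g_k$ comes from a fresh run of Algorithm 1 at $x_k$, with accuracy $\varepsilon_k$ and budget $Q_k$.

**Theorem 3.2** *Suppose that:*

1. *Assumptions A1–A4 hold,*
2. *$\varepsilon$ is sufficiently small in terms of $L$, and $(n/\varepsilon)^8\le Q\le\infty$.*

*Then the following statements hold for suitable parameters in (8).*

*(a) A point with $\|\nabla\Phi\|\le\varepsilon$ is found with probability at least $1/2$, using at most $Q$ evaluations and $\min\{J,C\varepsilon^{-2}B(n,\varepsilon,Q)\}$ inner summands.*

*(b) If A5 also holds, $\min\{J,CB(n,\varepsilon,Q)\}$ inner summands suffice in (a).*

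*Moreover, under A1–A4, an infinite run with $\varepsilon_k\le\varepsilon_*$, $\sum_k\varepsilon_k^2<\infty$ and $Q_k\ge(n/\varepsilon_k)^3$, whose batches therefore grow, satisfies $\nabla\Phi(x_k)\to0$ almost surely.*

**Proof** Put $\delta_k=\Phi(x_k)-\inf\Phi$ and $e_k=\tilde g_k-\nabla\Phi(x_k)$. Since $\nabla\Phi$ is $H$-Lipschitz,
$$\delta_{k+1}\le\delta_k-\frac{\|\nabla\Phi(x_k)\|^2}{2H}+\frac{\|e_k\|^2}{2H}.\tag{9}$$
Summing and applying Theorem 3.1 gives
$$\sum_{k<K}E\|\nabla\Phi(x_k)\|^2\le2HL+\tfrac14\sum_{k<K}\varepsilon_k^2.$$
For the infinite run, the series $\sum_k\|\nabla\Phi(x_k)\|^2$ thus has finite expectation. This proves almost sure convergence.

For (a), take $K=\lceil8HL/\varepsilon^2\rceil$, $\varepsilon_k=\varepsilon$ and $Q_k=\sqrt Q$. A uniformly chosen iterate among the first $K$ has $E\|\nabla\Phi\|^2\le\varepsilon^2/2$, and Markov's inequality applies. For small $\varepsilon$ we have $K\le\sqrt Q$, so the budget is respected. Also, $B(n,\varepsilon,\sqrt Q)\le2B(n,\varepsilon,Q)$.

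For (b), let $\varepsilon'=c'\varepsilon$ and $\kappa=1-1/(4HL^2)$. Let $K$ be the least integer with $\kappa^K\le\varepsilon'^2$, and take
$$\varepsilon_k=\varepsilon'\kappa^{-(K-k)/4},\qquad Q_k=\sqrt Q.$$
Then $\varepsilon'\le\varepsilon_k\le C\sqrt{\varepsilon'}$. For small $\varepsilon$, Theorem 3.1 applies at every step and $K\le\sqrt Q$. By Markov's inequality, with probability at least $1/2$ we have both
$$\sum_{k<K}\|e_k\|^2\le C\varepsilon'\le1\qquad\text{and}\qquad\sum_{k<K}\kappa^{K-k}\|e_k\|^2\le C\varepsilon'^2.$$

The first bound and (9) give $\delta_k\le2L$, so $\min\{\delta_k,1\}\ge\delta_k/(2L)$. By A5 and (9), it follows that $\delta_{k+1}\le\kappa\delta_k+\|e_k\|^2$. The second bound then gives $\delta_K\le C\varepsilon'^2$. Therefore $\|\nabla\Phi(x_K)\|^2\le2H\delta_K\le\varepsilon^2$ for a suitable $c'$. The batch sizes are bounded by a geometric sequence whose sum is at most $CB(n,\varepsilon,Q)$. ∎

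## 4 Lower bounds for methods with inner approximation

We build problems in which $\nabla\Phi(0)$ points along a hidden unit vector $-u^*$. This vector can be identified in two ways: by detecting one slightly biased coin among exponentially many, or by reconstructing a key that is shared among the summands. Both require many summands.

The construction uses parameters $a\in(0,1/10]$, $\sigma\in(0,1]$ and $r=\sigma/a$, together with the following data.

- A finite set $U$ of unit vectors in $\mathbb R^n$ such that:
  - **(U1)** for every $\|p\|<a$, we have $\big\|\sum_{u:\,|\langle u,p\rangle|\ge r}uu^\top\big\|\le2$;
  - **(U2)** every unit vector $d$ satisfies $|\langle u,d\rangle|\ge0.8$ for at most one $u\in U$.
- A finite set $\mathcal K$ of *keys* in the unit ball of $\mathbb R^{m'}$, at mutual distances at least $5\sigma$. Each key $b$ has a label $u_b\in U$. One key $b^*$ is distinguished, and $u^*=u_{b^*}$.
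- *Shares* $b_1,\dots,b_J\in\mathbb R^{m'}$ of norm at most $2$, whose average is $b^*$.
- *Coins* $\xi_{u,j}\in[-2,2]$, whose average over $j$ is $a$ for $u=u^*$ and $0$ otherwise. If $r\ge a$, all coins may instead be zero.

As in [2], we compress the outer variable. Put
$$\pi(x)=\frac{x}{\sqrt{1+\|x\|^2}},\qquad P(x)=a\,\pi(x/a).$$
Then $\|P\|<a$, $\|DP\|\le1$ and $\|D^2P\|\le C/a$.

Fix smooth even functions $\theta,\psi:\mathbb R\to[0,1]$. We require $\theta=1$ on $[-1,1]$ and $\theta=0$ outside $(-2,2)$. We require $\psi=0$ on $[-0.8,0.8]$ and $\psi=1$ outside $(-0.9,0.9)$. Define
$$\Gamma_r(t,\zeta)=t\zeta\,\theta(\zeta/t)\,\big(1-\theta(t/r)\big),\qquad \Lambda(t,\zeta)=t\zeta\,\theta(t/\sigma)\,\theta(\zeta/\sigma),$$
with $\Gamma_r=0$ for $|t|\le r$.

The inner variable is $y=(y_0,z,v,w)\in\mathbb R\times\mathbb R^n\times\mathbb R^{m'}\times\mathbb R^n$. Write $t_u=\langle u,P(x)\rangle$ and $\zeta_u=\langle u,z\rangle$, and set
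$$T^1_j=\sum_{u\in U}\xi_{u,j}\,\Gamma_r(t_u,\zeta_u),\qquad T^2=\sum_{u\in U}\psi(\zeta_u/\|z\|)\,\Gamma_\sigma(\zeta_u,y_0),$$
$$T^3=\sum_{b\in\mathcal K}\theta(\|v-b\|/\sigma)\,\big[\Lambda(at_{u_b},\zeta_{u_b})+\Lambda(\zeta_{u_b},y_0)\big].$$
Here $T^2=0$ for $\|z\|\le\sigma$. The objectives are
$$\begin{aligned}G_j(x,y)&=\tfrac12\big(y_0^2+\|z\|^2+\|v\|^2+\|w-x\|^2\big)-\langle b_j,v\rangle-\gamma\,(T^1_j+T^2+T^3),\\ F(y)&=\sqrt{1+\|w\|^2}-y_0,\end{aligned}\tag{10}$$
with $N=1$. All these functions are $C^\infty$.

**Proposition 4.1** *There is an absolute constant $\gamma\in(0,1/5]$ such that (10) satisfies A1–A5 with $L=4$. With $\beta=\gamma^2/(1-\gamma^2)$,*
$$\Phi(x)=\sqrt{1+\|x\|^2}-\beta a\,\langle u^*,P(x)\rangle.\tag{11}$$

**Proof** All constants in this proof are absolute. The function $\Gamma_1$ is smooth, vanishes for $|\zeta|\ge2|t|$, and is homogeneous of degree two on $|t|>2$. By scaling, for $k=0,1,2$,
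$$\|D^k\Gamma_r(t,\zeta)\|\le C|t|^{2-k},\qquad\|D^k\Lambda\|\le C\sigma^{2-k}.\tag{12}$$

We first bound the Hessians. Regard $T^1_j$ as a function of $(P,z)$. Only directions with $|t_u|\ge r$ contribute. By (12) and (U1), its second derivative along $(\dot P,\dot z)$ is bounded by
$$C\sum_{|t_u|\ge r}\big(\langle u,\dot P\rangle^2+\langle u,\dot z\rangle^2\big)\le C\big(\|\dot P\|^2+\|\dot z\|^2\big).$$
For the same reasons, its gradient has norm at most $C(\sum_{|t_u|\ge r}t_u^2)^{1/2}\le Ca$. Since $\|D^2P\|\le C/a$, its Hessian in $(x,z)$ is bounded by $C$.

The terms of $T^2$ have disjoint supports by (U2). The $k$-th derivative of $\psi(\zeta_u/\|z\|)$ is at most $C\|z\|^{-k}$. As $|\zeta_u|\le\|z\|$, (12) gives $\|\nabla^2T^2\|\le C$.

The terms of $T^3$ have disjoint supports because the keys are separated. In each term, the $k$-th derivative of the cutoff is at most $C\sigma^{-k}$, and that of the bracket is at most $C\sigma^{2-k}$. Here we use that $aP$ has bounded first and second derivatives. Hence $\|\nabla^2T^3\|\le C$.

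For small $\gamma$, each $G_j$ is therefore $1/2$-strongly convex in $y$, and $\|\nabla^2G_j\|\le3$.

We next compute the inner solution. The identity
$$a\Gamma_r(t,\zeta)+\Lambda(at,\zeta)=at\zeta\tag{13}$$
holds in a neighborhood of every point with $|\zeta|\le a|t|/4$. Indeed, near such a point:

- $\theta(\zeta/t)=1$ if $|t|\ge r$, and $1-\theta(t/r)=0$ otherwise;
- $\theta(\zeta/\sigma)=1$ if $|t|\le2r$, and $\theta(t/r)=0$ otherwise.

Since $at/\sigma=t/r$, the two terms add up to $at\zeta$. In the same way,
$$\Gamma_\sigma(\zeta,y_0)+\Lambda(\zeta,y_0)=\zeta y_0\tag{14}$$
near every point with $|y_0|\le|\zeta|/4$.

Write $t=t_{u^*}$ and consider the point
$$y_0=\beta at,\qquad z=\frac{\gamma at}{1-\gamma^2}\,u^*,\qquad v=b^*,\qquad w=x.\tag{15}$$
Since $\gamma\le1/5$, it satisfies the conditions for (13) and (14) with $\zeta=\zeta_{u^*}$.

The average of the $T^1_j$ is $a\Gamma_r(t,\zeta_{u^*})$. This remains true for zero coins when $r\ge a$, because both sides then vanish. Near (15), we have $T^2=\Gamma_\sigma(\zeta_{u^*},y_0)$, by (U2) if $z\ne0$ and because both sides vanish if $z=0$. In $T^3$ only the key $b^*$ contributes, with cutoff equal to $1$. Thus, near (15),
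$$G=\tfrac12\big(y_0^2+\|z\|^2+\|v\|^2+\|w-x\|^2\big)-\langle b^*,v\rangle-\gamma\,\zeta_{u^*}(at+y_0).$$
The gradient of this expression in $y$ vanishes at (15). So (15) is $y(x)$, and (11) follows.

It remains to check the other assumptions. From (15), $\|D^2y\|\le C\gamma$, which gives A4. At the solution,
$$\|\nabla_yG_j\|=\|\nabla_y(G_j-G)\|\le3+C\gamma a\le4,$$
which completes A2. Assumptions A1 and A3 are immediate.

For small $\gamma$, the function (11) is $1/4$-strongly convex on the unit ball. On and outside the unit sphere, its radial derivative is at least $2^{-1/2}-\beta a\ge1/2$. Its minimum therefore lies in the ball. Hence $\|\nabla\Phi\|^2\ge\frac12(\Phi-\inf\Phi)$ in the ball and $\|\nabla\Phi\|^2\ge\frac14$ outside it, which proves A5. ∎

The next proposition shows that the data can be chosen so that $u^*$ stays hidden.

**Proposition 4.2** *For every $\eta\in(0,1/4]$ there are $c_\eta>0$ and $n_\eta$ with the following property. Let $n\ge n_\eta$, $0<a\le1/10$, $J\ge4$, $2\le Q\le\infty$ and*
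$$M\le c_\eta\min\{J,B(n,a,Q)\}.$$
*Then there is a random instance (10), with $m=O_\eta(n+M^2)$, such that every $(M,Q)$-method returning a vector $d$ with $\|d\|\le1$ satisfies*
$$\Pr(\langle u^*,d\rangle\ge\eta)\le\eta.$$

**Proof** Constants in this proof may depend on $\eta$. Put
$$J_0=4\max\{M,1\}\le J,\qquad\sigma=\frac1{5\sqrt{J_0}},\qquad\text{so that}\qquad\frac{a^2}{r^2}=25a^4J_0.$$

It suffices to construct $J_0$ summands whose shares and coins are bounded by $1$. To pass to $J$ summands, repeat each of them $\lfloor J/J_0\rfloor$ times, and multiply its share and coins by $J/(J_0\lfloor J/J_0\rfloor)\le2$. Give the remaining summands zero shares and coins. The averages are unchanged, and a method still sees at most $J_0/4$ of the original summands.

Let $\mathbb F$ be a field whose size is a power of two and at least $J_0$. Identify the indices $j\le J_0$ with distinct elements of $\mathbb F$. Take $m'=J_0|\mathbb F|$, with orthonormal basis $(e_{j,\alpha})$. For a polynomial $f$ over $\mathbb F$ of degree less than $J_0/2$, define
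$$b_f=\frac1{J_0}\sum_je_{j,f(j)}.$$
Two distinct such polynomials differ at more than $J_0/2$ indices, so $\|b_f-b_{f'}\|\ge J_0^{-1/2}=5\sigma$. Draw $f^*$ uniformly, and set $b^*=b_{f^*}$ and $b_j=e_{j,f^*(j)}$.

For a small constant $c_1$, we distinguish three cases:

- **Case I:** $J_0\le1/(25a^4)$.
- **Case II:** $1/(25a^4)<J_0\le c_1\sqrt n/a^3$.
- **Case III:** neither of these holds.

*Cases I and II.* Here we allow the method to see whole summands. Put $I_0=0$ in Case I and $I_0=2a^2J_0$ in Case II. Let $\lambda=2/\eta^2$ and $s_0=\lceil50a^4J_0+\lambda\rceil$. Let $R$ be the least power of two such that
$$\log(R/\lambda)\ge(I_0+\log2)/\eta.\tag{16}$$

In Case I, $s_0\log R\le C$. In Case II, $s_0\log R\le Ca^6J_0^2\le Cc_1^2n$. For large $n_\eta$ and small $c_1$, (K3) therefore provides a set $U$ of size $R$. It has three properties:

- If $\|p\|<a$, fewer than $s_0$ directions satisfy $|\langle u,p\rangle|\ge r$, since otherwise $s_0r^2\le\frac98a^2$. This gives (U1).
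- Condition (U2) holds because $2(0.8)^2>9/8$.
- If $\|d\|\le1$, at most $\lambda$ directions satisfy $\langle u,d\rangle\ge\eta$, by the same counting argument.

Since $\log R\le CJ_0$, we can choose $|\mathbb F|\le CJ_0$ with $|\mathbb F|^{J_0/4}\ge R$. Let $\mathcal K$ consist of all the $b_f$. Label $b_f$ by applying to the $J_0/4$ highest coefficients of $f$ a fixed map onto $U$ whose fibers have equal size. Then $u^*$ is uniform on $U$. The functions $F$, $T^2$ and $T^3$ are not random, so reading a summand reveals at most its share and its coins.

Given the highest coefficients of $f^*$, its values at any $J_0/4$ indices are independent and uniform, by interpolation. Thus each newly read value $f^*(j)$ is uniform given $u^*$ and the past, even when the indices are chosen adaptively.

In Case I we have $r\ge a$, and we take all coins to be zero. The observations are then independent of $u^*$.

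In Case II, put $a'=2\lceil aJ_0/2\rceil/J_0$, so that $a\le a'\le2a$. All coins take the values $\pm a/a'$. The row $(\xi_{u^*,j})_j$ has exactly $(1+a')J_0/2$ positive entries, and every other row has exactly $J_0/2$. The rows are arranged in independent uniformly random orders.

Compare the observations given $u^*$ with a reference experiment in which the values $f^*(j)$ are independent and uniform and all rows are balanced. Given the past, the laws of the next observation differ only in row $u^*$. After $i<J_0/4$ reads, the reference probability of a positive entry lies in $[1/3,2/3]$. The true probability exceeds it by
$$\frac{a'J_0}{2(J_0-i)}\le\frac{2a'}3.$$
Relative entropy is bounded by the $\chi^2$ divergence, so this read contributes at most $(2a'/3)^2/(2/9)\le8a^2$. By the chain rule, the total relative entropy is at most $2a^2J_0=I_0$.

In both cases, apply (K4) to the list $\{u\in U:\langle u,d\rangle\ge\eta\}$. By (16), it contains $u^*$ with probability at most $\eta$.

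*Case III.* We have $J_0=4M\le4c_\eta B(n,a,Q)$. If $12c_\eta<\min\{1/25,c_1\}$, the largest of the three terms of $B$ must be the last one. Hence $Q<\infty$ and
$$\log Q\le12c_\eta X,\qquad\text{where }X=\frac{n}{a^4J_0}.\tag{17}$$
The failure of Cases I and II also gives $X\le25n$ and $X\le J_0/c_1^2$.

Take $|\mathbb F|\le2J_0$. Draw $u^*$ uniformly from the sphere, independently of $f^*$. Set $U=\{u^*\}$, $\mathcal K=\{b^*\}$ and $\xi_{u^*,j}=a$.

Run the method first on the *null problem*, obtained by deleting $T^1_j+T^2+T^3$ from (10). Associate with each evaluation a point $(x,y)$: the query point, or for an exact solve, $x$ together with the returned minimizer. These points are independent of $u^*$, and they are determined by the random seed and at most $J_0/4$ shares.

The deleted terms vanish near such a point unless at least one of the following events occurs:
$$|\langle u^*,P(x)\rangle|\ge r,\qquad|\langle u^*,z\rangle|\ge0.8\|z\|>0,\qquad\|v-b^*\|\le2\sigma.$$
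By (K5), the first two have probabilities at most $2e^{-X/50}$ and $2e^{-0.32n}$. Given the observed shares, $f^*$ is uniform on at least $|\mathbb F|^{J_0/4}$ polynomials, and at most one of them satisfies $\|v-b_f\|\le2\sigma$. So the third event has probability at most $|\mathbb F|^{-J_0/4}$.

Each of the three probabilities is at most $2e^{-c_2X}$, where $c_2>0$ depends only on $c_1$. By (17) and $Q\ge2$, the union bound $6Qe^{-c_2X}$ is at most $\eta/2$ once $c_\eta$ is small.

If none of these events occurs, the true run coincides with the null run. This includes the exact solves: a null minimizer is then a stationary point of the true strongly convex subproblem, and hence its minimizer. Finally, the output of the null run is independent of $u^*$. By (K5), it satisfies $\langle u^*,d\rangle\ge\eta$ with probability at most $\eta/2$ when $n\ge n_\eta$. ∎

**Theorem 4.3** *There are absolute constants $c,n_0,\varepsilon_{**}>0$ with the following property. Suppose that:*

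1. *$n\ge n_0$, $0<\varepsilon\le\varepsilon_{**}$, $J\ge4$ and $2\le Q\le\infty$,*
2. *$M\le c\min\{J,B(n,\varepsilon,Q)\}$.*

*Then, for each task below and every $(M,Q)$-method, there is a $C^\infty$ problem satisfying A1–A5, with $m=O(n+M^2)$, on which the method succeeds with probability at most $1/4$:*

*(a) return $\tilde g$ with $\|\tilde g-\nabla\Phi(0)\|\le\varepsilon$;*

*(b) return $x$ with $\|\nabla\Phi(x)\|\le\varepsilon$.*

*Moreover, fix $\mu,D>0$ and let the constants depend on them. Then no $(M,Q)$-method satisfies (2) at $x=0$ on all such problems with $\|\nabla\Phi(0)\|\ge\varepsilon$.*

**Proof** Take $a=4\varepsilon/\beta$. Then $a\le1/10$ for small $\varepsilon$, and $B(n,\varepsilon,Q)\le CB(n,a,Q)$. We use the random instance of Proposition 4.2 with $\eta=1/4$. By (11),
$$\nabla\Phi(x)=\pi(x)-4\varepsilon\,D\pi(x/a)\,u^*,\qquad\nabla\Phi(0)=-4\varepsilon u^*.$$

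In task (a), success means that $-\tilde g$ lies within $\varepsilon$ of $4\varepsilon u^*$.

In task (b), success implies $\|\pi(x)\|\le5\varepsilon$. Hence $\|x\|\le6\varepsilon$ and $\|x/a\|\le3\beta/2\le1/16$. Since $\|D\pi(\xi)-I\|\le\frac32\|\xi\|^2$, the vector $\pi(x)$ then lies within $2\varepsilon$ of $4\varepsilon u^*$.

In both tasks, normalizing gives a unit vector $d$ with $\langle u^*,d\rangle\ge1/2$. So the average success probability is at most $1/4$, and the same bound holds for some fixed instance.

For the last assertion, suppose that (2) holds on every instance, and use Proposition 4.2 with a smaller $\eta$. Put $W=\|\tilde g\|/(4\varepsilon)$ and $d=-\tilde g/\|\tilde g\|$, with $d=0$ if $\tilde g=0$. The second condition in (2) gives $\|W\|_2\le1+\sqrt D$. The first condition and the Cauchy–Schwarz inequality give
$$\mu\le E\big[W\langle u^*,d\rangle\big]\le(1+\sqrt D)(\eta+\sqrt\eta).$$
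This is false for small $\eta$. ∎

Theorems 3.1, 3.2 and 4.3 together establish the table in Section 1.

## 5 Regularized empirical risk minimization

A typical learning problem of the form (1) tunes the center of a quadratic regularizer. Its inner summands are
$$G_j(x,y)=\phi_j(\langle a_j,y\rangle)+\tfrac12\|y-Wx\|^2,\qquad\|a_j\|\le1,\quad\|W\|\le1.$$
If the losses are $C^2$ with $|\phi_j'|\le1$ and $0\le\phi_j''\le1$, then A2 holds. Validation losses of the same form satisfy A1. Whenever A3 and A4 also hold, Section 3 applies, and $M$ counts the training examples that are read.

For fixed small $\varepsilon$ and $J\ge n$, the worst-case cost over the class A1–A4 is shown in Table 1. It is the same for estimating a gradient and for finding an approximate stationary point.

*Table 1: Summands against evaluations*

| Evaluations $Q$ | Summands necessary and sufficient |
|---|---|
| $n^k$, fixed $k\ge9$ | $\Theta(n/\log n)$ |
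| $\exp(n^\alpha)$, $0<\alpha\le1/2$ | $\Theta(n^{1-\alpha})$ |
| unlimited | $\Theta(\sqrt n)$ |

Algorithm 1 is thus not practical at the $\sqrt n$ end of the table. Theorem 4.3 shows that this cannot be avoided: at fixed accuracy, every method that succeeds with $O(\sqrt n)$ summands needs $\exp(\Omega(\sqrt n))$ evaluations.

Exact solves are not essential to the upper bound. An error of at most $M^{-1/2}$ in each $y_S(x')$ adds at most $L/(s\sqrt M)$ to the residual, and a term of this size is already present in (6).

The hard instances are quadratically regularized sums of smooth convex losses, but they are not linear models. The lower bound therefore leaves room for smaller batches in special families, such as the one discussed in Section 5 of [3], where the inner Hessian is taken to be the identity.

## 6 Conclusions

Under A1–A4, and in the parameter range of Section 1, the number of inner summands needed to estimate the bi-level gradient or to guarantee sufficient decrease is $\min\{J,B(n,\varepsilon,Q)\}$, up to constant factors. Smoothness of the implicit function therefore cannot replace Lipschitz continuity of the Hessian in dimension-free guarantees. With enough computation it does allow $\sqrt n$ summands, well below the sample size given by uniform convergence.

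For stationary points, our bounds match in $n$, $J$ and $Q$ at fixed accuracy, and they also match in $\varepsilon$ under A5. Without A5 a factor $\varepsilon^{-2}$ remains, because the method draws a new batch at every iteration. Whether batches can be reused safely in that case is open.
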